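# SIMILARITY-WEIGHTED FREQUENCIES, ONE BET AT A TIME

Claude

*Autonomous unpublished manuscript*

A predictor forms beliefs over three or more states from a database of cases, disregarding their order. A bet satisfies *betweenness* if its expected payoff given two merged databases lies between its expected payoffs given each of them, strictly so when these differ. Billot, Gilboa, Samet, and Schmeidler impose this on all bets and, for noncollinear beliefs, obtain similarity-weighted frequencies. We show that bets on events suffice when beliefs are continuous, are not one-dimensional, and vary on at least four states. If betweenness holds only for single states, and each state is certain given some case, then, with no continuity assumption, beliefs are a fixed transformation of similarity-weighted frequencies. We list all such transformations. Finally, for continuous beliefs with a full-dimensional range, we determine exactly which finite sets of bets force the original formula.

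KEYWORDS: Belief formation, similarity, betweenness, case-based reasoning, projective maps.

## 1. INTRODUCTION

A LOAN OFFICER MUST SAY how likely a new borrower is to repay, to ask for a restructuring, or to default. She consults a database $D=(c_1,\dots,c_r)$ of earlier loans. Billot, Gilboa, Samet, and Schmeidler (2005, henceforth BGSS) propose that each case $c$ suggest a probability vector $\hat p(c)$, that it receive a similarity weight $s(c)>0$, and that the officer report

$$p(D)=\frac{\sum_j s(c_j)\hat p(c_j)}{\sum_j s(c_j)}. \tag{1}$$

When the order of cases is immaterial and beliefs are not collinear, they prove that (1) is equivalent to the *Concatenation* axiom: merging two databases yields a mixture of the two beliefs.

This axiom makes two demands. The first is that each probability end up between its two earlier values. If the files of each of two branches put the risk of default above 5%, so should the merged files. The second is that one mixing weight serve all states. If the probability of default moves a third of the way from one branch's figure to the other's, every other probability must move a third of the way too. BGSS justify the second demand by expected payoff comparisons among all conceivable acts. An officer who only reports probabilities, or who prices a few contracts, may accept the first demand and see no reason for the second.

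The difference is real. Let $W_i$ be the relative frequency of outcomes $1,\dots,i$, with $W_0=0$, and consider

$$p_i=\log_2\frac{1+W_i}{1+W_{i-1}}. \tag{2}$$

These numbers sum to one. Each is an increasing function of a ratio of two linear functions of the counts, so the first demand is met. With three outcomes it is met for every event. Yet an additional case of outcome 1 changes the odds of outcome 2 to outcome 3, which Concatenation forbids.

In this paper we ask what follows from the first demand alone, which we call *Betweenness*. There are three results.

The first is that, with four or more states, the second demand is essentially redundant. Suppose that beliefs are continuous in the frequencies of cases, that at least four states have variable probabilities, and that these probabilities do not all move along a single ordinal scale. Then Betweenness for events implies (1).

The second result assumes Betweenness for single states only, and that each state is certain given some case. No continuity is assumed. A similarity function still exists, and beliefs are obtained from (1) by a fixed transformation of the simplex. We find all of these transformations. Besides the identity and (2), they include the eigenvalue shifts of a matrix under a rank-one perturbation and a family built from elliptic functions. If cases record their outcomes, unobserved outcomes get probability zero, and the names of outcomes do not matter, only similarity-weighted frequencies remain.

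The third result treats an arbitrary finite list of bets, for continuous beliefs with a full-dimensional range. It gives a necessary and sufficient condition, in terms of linear dependence among the bets, for Betweenness on the list to imply (1). With $n$ states, $n+1$ well-chosen bets suffice and $n$ never do. Some much longer lists fail, including the list of all intervals of an ordered state space.

Earlier extensions of BGSS retain a common mixing weight. Eichberger and Guerdjikova (2010) allow sets of priors, and Hamze Bajgiran and Owhadi (2021) allow the weight to be zero or one. Gilboa and Schmeidler (2003) impose a related axiom on rankings of predictions. Linear opinion pooling has been characterized event by event (Aczél and Wagner (1980), McConway (1981)), but under the assumption that the pooled probability of an event is a *function* of the individual probabilities of that event. We impose only inequalities. For one real-valued index, our axiom is the betweenness property of Chew (1983) and Dekel (1986).

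The main tool comes from web geometry. Graf and Sauer (1924) showed that three families of lines forming a hexagonal web come from a cubic curve. This is an instance of the converse of Abel's theorem; see Blaschke and Bol (1938), Griffiths (1976), and Pereira and Pirio (2015). Lemma 2 below is a version of their theorem, and the use of power sums in its proof is also classical (see Wood (1984)). The curves behind our list of transformations are the genus-one curves familiar from, for example, Smyth (2011). Our third result can be read as a finite version of the fundamental theorem of projective geometry. In the plane it reduces to classical facts about three and four families of lines. Artstein-Avidan and Slomka (2017) study finitely many families of lines in higher dimensions, whereas our families consist of hyperplanes.

## 2. MODEL AND RESULTS

The set of states is $\Omega=\{1,\dots,n\}$, with $n\ge3$, and $\delta^i\in\Delta(\Omega)$ puts probability one on state $i$. The set $C$ of cases is arbitrary. A database is a nonempty finite sequence of cases, $C^*$ is the set of databases, and $D\circ E$ is the concatenation of $D$ and $E$. A *rule* is a function $p:C^*\to\Delta(\Omega)$.

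An *act*, or bet, is a vector $f\in\mathbb R^n$, and we write $p_f=f\cdot p$. An event is identified with its indicator, and a state with the event containing only that state. We use the following axioms.

INVARIANCE: Reordering the cases in $D$ does not change $p(D)$.

BETWEENNESS FOR $f$: For all $D,E\in C^*$ there is $\lambda\in(0,1)$, which may depend on $f$, such that $p_f(D\circ E)=\lambda p_f(D)+(1-\lambda)p_f(E)$.

CONTINUITY: For every finite $B\subset C$ there is a continuous function on $\Delta(B)$ that equals $p(D)$ at the vector of relative frequencies of every database $D$ made of cases in $B$.

CERTAINTY: For every state $i$ there is a case $e_i$ with $p(e_i)=\delta^i$.

Concatenation requires that, given $D$ and $E$, one $\lambda\in(0,1)$ serve all acts. The theorem of BGSS, with the supplementary argument of Wang (2019), states that a rule satisfies Invariance and Concatenation and has a noncollinear range if and only if it has the form (1) with the vectors $\hat p(c)$ not all collinear.

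Call a state *variable* if its probability is not constant on $C^*$. A rule is *one-dimensional* if the probabilities of any two variable states rank the databases either identically or in exactly opposite ways. For a rule of the form (1), this is the same as collinearity.

THEOREM 1: *Let $p$ be a rule with at least four variable states. The following are equivalent:*

(i) *The rule satisfies Invariance, Continuity, and Betweenness for every event with at most three states, and it is not one-dimensional.*

(ii) *There are $s:C\to\mathbb R_{++}$ and $\hat p:C\to\Delta(\Omega)$, with the vectors $\hat p(c)$ not all collinear, such that (1) holds.*

Rule (2) shows that four cannot be replaced by three. To describe everything that Betweenness for single states permits, we need a family of transformations. Choose a discrete subgroup $\Lambda$ of $\mathbb C$ with $1\notin\Lambda$, and a function $\sigma$, of one of three types:

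- *Rational:* $\Lambda=\{0\}$ and $\sigma(u)=u$. Here we set $\kappa=0$.
- *Trigonometric:* $\Lambda=(\pi\sqrt{-1}/\kappa)\mathbb Z$ and $\sigma(u)=\sinh\kappa u$, for a complex $\kappa\neq0$.
- *Elliptic:* $\Lambda$ is a lattice and $\sigma$ is its Weierstrass sigma function.

Partition $\Omega$ into an ordered list of *blocks*, with only one block in the elliptic type. Choose complex numbers $a_i$ that are distinct modulo $\Lambda$ within each block, and complex numbers $\mu_i\ne0$. For $i\neq j$ put

$$r_{ij}(t)=\frac{\mu_j}{\mu_i}\,\frac{\sigma(t)}{\sigma(1-t)}\times
\begin{cases}
\dfrac{\sigma(a_j-a_i+1-t)}{\sigma(a_j-a_i-t)}&\text{if $i$ and $j$ share a block,}\\[2mm]
e^{\kappa}&\text{if the block of $i$ precedes that of $j$,}\\
e^{-\kappa}&\text{if it follows that of $j$.}
\end{cases} \tag{3}$$

The parameters are *admissible* if every $r_{ij}$ is an increasing bijection of $(0,1)$ onto $(0,\infty)$. In that case, for nonzero $w\in\mathbb R^n_+$, let $\Phi_i(w)$ be the solution $t$ of

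$$w_i=\sum_{j\ne i}r_{ij}(t)\,w_j, \tag{4}$$

with $\Phi_i(w)=0$ if $w_i=0$ and $\Phi_i(w)=1$ if all other coordinates vanish. We call $\Phi=(\Phi_1,\dots,\Phi_n)$ a *link*. The number $r_{ij}(t)$ is the amount of evidence for $i$, per unit of evidence for $j$, that sustains probability $t$ for $i$. Although (4) is solved separately for each state, the solutions sum to one, and $\Phi$ is a homeomorphism of $\Delta(\Omega)$.

THEOREM 2: *Let $p$ be a rule that satisfies Certainty. The following are equivalent:*

(i) *The rule satisfies Invariance and Betweenness for every state.*

(ii) *There are a link $\Phi$ and functions $s:C\to\mathbb R_{++}$ and $\hat p:C\to\Delta(\Omega)$ such that*

$$p(D)=\Phi\left(\frac{\sum_j s(c_j)\hat p(c_j)}{\sum_j s(c_j)}\right). \tag{5}$$

*Moreover, the vectors $s(c)\hat p(c)$ are unique up to multiplication of each coordinate by a positive number that does not depend on $c$.*

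Here are four examples, all with $\mu_i=1$.

1. The rational type with singleton blocks gives $r_{ij}(t)=t/(1-t)$, and $\Phi$ is the identity.
2. The trigonometric type with singleton blocks and $\kappa=-\frac12\log2$ gives (2).
3. Take the rational type with one block and real $a_i$ satisfying $a_{i+1}\ge a_i+1$. For $w\in\Delta(\Omega)$, equation (4) says that $u=a_i+t$ solves $\sum_jw_j/(u-a_j)=1$. Thus $\Phi_i(w)$ is the amount by which the $i$th eigenvalue of $\operatorname{diag}(a)$ rises when the matrix $(\sqrt{w_jw_k})_{j,k}$ is added to it.
4. Take a rectangular lattice with least positive real period $\tau>n$, and let $a_i=i\tau/n$. Each $r_{ij}$ maps $(0,1)$ continuously onto $(0,\infty)$. It is injective there, because it takes equal values at two distinct points of $\mathbb C/\Lambda$ only when their sum is $a_j-a_i+1$. Hence elliptic links exist for every $n$.

BGSS note that Concatenation may fail when similarity is learned from the data. Theorem 2 shows how little room is gained by giving up the common weight. Under Invariance and Certainty, a predictor whose beliefs cannot be computed from $n$ fixed additive scores must violate Betweenness for some single state.

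The theorem also yields two derivations of similarity-weighted frequencies that do not assume Continuity. The assumptions in part (b) are those that BGSS use to pass from (1) to weighted frequencies of observed outcomes.

COROLLARY: (a) *If $n\ge4$, then Invariance, Certainty, and Betweenness for events with at most three states imply (1).*

(b) *Let $C=\mathcal X\times\Omega$. Suppose that a state that does not occur in the database gets probability zero, and that renaming the states throughout the database renames them in the belief. Then Invariance and Betweenness for every state hold if and only if, for some $s:\mathcal X\to\mathbb R_{++}$,*

$$p\big((x_j,\omega_j)_j\big)=\frac{\sum_js(x_j)\delta^{\omega_j}}{\sum_js(x_j)}.$$

We turn to an arbitrary finite set $F$ of acts. Betweenness for $f$ is unaffected by adding a constant to $f$ or multiplying it by a nonzero number. We therefore regard acts as vectors in the $(n-1)$-dimensional space $\mathcal A$ of acts modulo constants, and take the members of $F$ to be nonzero and pairwise nonproportional. A rule is *full-dimensional* if the beliefs generated by some finite set of cases are dense in a nonempty open subset of $\Delta(\Omega)$.

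THEOREM 3: *The following are equivalent:*

(i) *Every full-dimensional rule, on any set of cases, that satisfies Invariance, Continuity, and Betweenness for all $f\in F$ has the form (1).*

(ii) *The set $F$ has the following three properties:*

- (a) *It spans $\mathcal A$, and still does so after any two of its members are removed.*
- (b) *It cannot be partitioned into two nonempty sets whose spans meet only at zero.*
- (c) *There are no acts $g_1,\dots,g_n$ such that every member of $F$ is a multiple of some $g_k-g_l$.*

In the language of matroids, $F$ must be spanning, cosimple, connected, and not graphic. Property (a) requires at least $n+1$ acts. If (a) holds and (c) fails, then $F$ is the edge set of a graph on $n$ vertices with all degrees at least three, so $|F|\ge3n/2>n+1$. Hence the $n$ bets on single states, together with any one act whose payoffs are all distinct, force (1). The interval events violate (c), with $g_k$ the indicator of $\{1,\dots,k\}$. Indeed, (2) satisfies Betweenness for all of them.

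### *Limitations*

Theorems 1 and 3 assume Continuity, and Theorem 2 assumes Certainty. BGSS need neither. We do not classify the rules that satisfy Betweenness for single states but violate Certainty.

One-dimensional rules must be excluded from Theorem 1. Take interior beliefs $\pi,\pi'$ that disagree on every nontrivial event, and let $t$ be the relative frequency of one case. For any $h$ whose coordinates sum to zero and any small $\varepsilon>0$, the rule $(1-t)\pi+t\pi'+\varepsilon t^2h$ satisfies Betweenness for all events. It violates Concatenation unless $h$ is parallel to $\pi'-\pi$.

Finally, the axioms deliver the form of a rule. They do not select its similarity function or its link.

## APPENDIX: PROOFS

Under Invariance we identify a database with its vector of counts, so that concatenation is addition. Under Continuity, for a finite $B\subset C$, we regard $p$ as a continuous function on $\Delta(B)$. We write $U$ for the relative interior of $\Delta(B)$, and we write affine functions on $\Delta(B)$ as linear forms on $\mathbb R^B$.

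Call a continuous function $u$ on an open convex set *flat* if, for every $x$, the function $u-u(x)$ has everywhere the same sign as some nonconstant affine function. The zero set of the latter is the *level hyperplane* at $x$. It varies continuously with $x$, because a limit of normalized affine functions of this kind still separates $\{u>u(x)\}$ from $\{u<u(x)\}$. The restriction of a flat function to an affine section is flat or constant. In particular, it is strictly monotone or constant on every segment.

LEMMA 1: *Under Continuity and Betweenness for $f$, the function $p_f$ is flat or constant on $U$.*

PROOF: Suppose that it is not constant. It is then not constant near any rational $y\in U$. Otherwise $p_f((1-\varepsilon)y+\varepsilon z)=p_f(y)$ for small rational $\varepsilon$, and Betweenness gives $p_f(z)=p_f(y)$ for every rational $z$.

By continuity, $p_f$ is weakly monotone on every segment. If $y\in U$ were a local extremum, then for every small $h$ one of $y\pm h$ would lie in the level set of $y$. This convex set would have positive measure and hence an interior point. So there are no local extrema.

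Given $x\in U$ and $t=p_f(x)$, separate the nonempty open convex sets $\{p_f>t\}$ and $\{p_f<t\}$ by an affine function $L$. On $\{L>0\}$ we have $p_f\ge t$, and equality would give a local minimum. The same argument applies on $\{L<0\}$, and continuity gives $p_f=t$ on $\{L=0\}$. *Q.E.D.*

LEMMA 2: *Let $u_1,u_2,u_3$ be flat functions with a constant sum on a planar domain, and suppose that the level lines of $u_1$ and $u_2$ at $z$ differ. Then, near $z$, each $u_i$ is real analytic with a nonzero differential, and the line $\{u_i=t\}$ is an analytic function of $t$.*

*The three arcs so traced in the dual projective plane lie on a cubic $P(x,y)=0$ without multiple components. An irreducible component of degree $k$ carries exactly $k$ of the arcs. There is a constant $m\neq0$ such that $dt=m\,dx/P_y$ on all three arcs.*

PROOF: The three level lines at $z$ are distinct, since two of the functions cannot be constant on a line unless the third is. Choose affine coordinates $(a,b)$ centered at $z$ such that, for $t$ near $t_i=u_i(z)$, the line $\{u_i=t\}$ is

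$$b+y_i(t)a=x_i(t).$$

The functions $x_i$ and $y_i$ are continuous, and $x_i$ is the inverse of the strictly monotone function $\tau_i(b)=u_i(0,b)$.

As a distribution, the indicator of $\{u_i>t\}$ is annihilated by $\partial_a-y_i(t)\partial_b$. Multiplying by $y_i(t)^k$ and integrating over $t$ shows that the continuous functions

$$H_k=\sum_i\int_{t_i}^{u_i}y_i(t)^k\,dt$$

satisfy $\partial_aH_k=\partial_bH_{k+1}$. Since $H_0=0$, we get $\partial_b^kH_k=\partial_a^kH_0=0$. Hence $H_k(0,b)$ is a polynomial of degree less than $k$.

Put $\eta_i=y_i\circ\tau_i$. As Stieltjes measures, $\sum_i\eta_i^k\,d\tau_i=m_k(b)\,db$, where $m_0=m_1=0$ and $m_k$ is a polynomial of degree at most $k-2$. The equations for $k=0,1,2$ give

$$d\tau_i=\frac{m_2\,db}{\prod_{j\ne i}(\eta_i-\eta_j)}.$$

In particular, the constant $m=m_2$ is not zero. It follows that $m_{k+2}/m$ is the complete homogeneous symmetric polynomial of degree $k$ in $\eta_1,\eta_2,\eta_3$. The $k$th elementary symmetric polynomial is therefore also a polynomial in $b$ of degree at most $k$.

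Thus $P(x,y)=\prod_i(y-\eta_i(x))$ is a cubic. It meets the line $x=0$ in three distinct points, one on each arc, which proves the assertions about components. The last display reads $dt=m\,dx/P_y$. Analyticity and $\partial_bu_i\ne0$ follow from the implicit function theorem. *Q.E.D.*

The next lemma reduces Theorems 1 and 3 to local statements. Assume Continuity, and Betweenness for a finite set $F$ that spans $\mathcal A$. Fix $f_1,\dots,f_\rho\in F$, with $\rho\ge2$, whose expected payoffs are not constant on $U$. Call a point of $U$ *regular* if their level hyperplanes at that point are linearly independent. Call a line *generic* if every $p_f$, $f\in F$, that is nonconstant on $U$ is nonconstant on the line.

LEMMA 3: *Suppose that a regular point exists. Suppose also that, whenever a generic line passes through a regular point $z$, the function $p$ maps a neighborhood of $z$ in that line into a line. Then Concatenation holds for databases made of cases in $B$.*

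PROOF: The regular points form an open set. Take a full-dimensional simplex of regular points. On a generic segment in it, $p$ is injective and locally straight, so its image is a segment. By continuity, $p$ maps every segment $[y,y']$ in the simplex into $[p(y),p(y')]$. The mixing weights can be taken in $(0,1)$, by Lemma 1 and because $F$ spans $\mathcal A$. The range is not collinear, since $\rho\geq 2$. Applying the theorem of BGSS with the vertices as cases, we get $p=N/S$ on the simplex, where $N$ is a linear map and $S$ is a linear form that is positive there.

Fix one such pair $N,S$. By regularity, the forms $S,f_1\cdot N,\dots,f_\rho\cdot N$ are independent. Let $O$ be the interior of $\{x\in U:S(x)p(x)=N(x)\}$, and let $x\in U$ lie in the closure of $O$.

If $S(x)=0$, then $N(x)=0$, and $x$ lies on the level hyperplanes $f_1\cdot N=tS$ of $p_{f_1}$ for a whole interval of values $t$. This is impossible, so $S(x)\neq0$. By continuity, the level hyperplanes at $x$ are $f_k\cdot N=p_{f_k}(x)S$. They are independent, so $x$ is regular. Hence $p=N'/S'$ near $x$ for some linear $N',S'$. The identity $SN'=S'N$ holds on an open set and therefore everywhere, so $x\in O$.

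As $U$ is connected, $O=U$ and $S>0$ on $U$. Thus $p$ maps every segment $[y,y']$ of $U$, and by continuity of $\Delta(B)$, into $[p(y),p(y')]$. Betweenness for $F$ again gives weights in $(0,1)$. *Q.E.D.*

### *Proof of Theorem 1*

Assume (ii). The axioms are immediate. The projections of the vectors $\hat p(c)$ on some two coordinates are not collinear, so the projected beliefs are dense in a triangle. Hence the rule is not one-dimensional.

Assume (i). A rule with a collinear range is one-dimensional, so by the theorem of BGSS it suffices to prove Concatenation. Let states 1 and 2 be variable and rank the databases neither identically nor oppositely. Let $B$ be any finite set of cases large enough to exhibit these facts and four variable states. We apply Lemma 3, with $F$ the events of at most three states and with $f_1,f_2$ the states 1 and 2.

*Step 1: A Regular Point Exists.* Otherwise $p_1$ and $p_2$ have the same level sets in $U$. Then $p_2=g(p_1)$ on $U$ for a continuous injective function $g$ on an interval. This function is strictly monotone and extends to a strictly monotone continuous function on the closed interval. The identity then holds on $\Delta(B)$, contrary to the choice of $B$.

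*Step 2: Second Derivatives.* Let a generic line pass through a regular point $z$. Restrict $p$ to a plane containing the line in which the level lines of $p_1$ and $p_2$ at $z$ differ. Disregard states whose probabilities are constant on $U$. At least four states remain, and their probabilities are flat in the plane.

Lemma 2, applied to $p_1,p_2,-p_1-p_2$, shows that $p_1$ and $p_2$ are analytic near $z$. Every other $p_k$ has a level line at $z$ different from that of $p_1$ or from that of $p_2$, so it is analytic too. Work in a small disc around $z$. Consider a point at which the differentials of event probabilities, and their pairwise wedge products, vanish only if they vanish identically. Such points are dense.

If $u$ is flat and analytic and $du\ne0$, its second derivative, viewed as a quadratic form, vanishes on the kernel of $du$. It therefore equals $\alpha_u\,du$ for a linear form $\alpha_u$. Let $u,v$ be flat probabilities of disjoint events, with $u+v$ flat or constant. We claim that

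$$\alpha_u-\alpha_v\ \text{ is a multiple of }\ du+dv. \tag{6}$$

If $u+v$ is constant, then $\alpha_u=\alpha_v$. If $du$ and $dv$ are independent, the claim follows from $(\alpha_u-\alpha_v)\,du=(\alpha_{u+v}-\alpha_v)(du+dv)$. In the remaining case $v=g(u)$ locally, so $\alpha_v-\alpha_u=(g''/g')\,du$, while $du+dv$ is a nonzero multiple of $du$.

*Step 3: Four Events.* Let $dp_i$ and $dp_j$ be independent. There is a third remaining state $k$ for which $p_i+p_j+p_k$ is not constant. Otherwise at least two further states would each have differential $-dp_i-dp_j$, as would all other remaining states, and the differentials would not sum to zero.

Let $u_1,\dots,u_4$ be $p_i,p_j,p_k$, and $1-p_i-p_j-p_k$, with associated forms $\alpha_1,\dots,\alpha_4$. Statement (6) applies to all six pairs. The forms

$$X=du_1+du_2,\qquad Y=du_1+du_3,\qquad Z=du_1+du_4$$

span a two-dimensional space, since their sum is $2\,du_1$. Relabel $u_2,u_3,u_4$ so that $X$ and $Y$ are independent. By (6), $\alpha_1-\alpha_2$ and $\alpha_3-\alpha_4$ are multiples of $X$, while $\alpha_1-\alpha_3$ and $\alpha_2-\alpha_4$ are multiples of $Y$. Computing $\alpha_1-\alpha_4$ in two ways gives numbers $a,b$ with

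$$\alpha_1-\alpha_2=\alpha_3-\alpha_4=aX,\qquad \alpha_1-\alpha_3=\alpha_2-\alpha_4=bY.$$

The second derivatives sum to zero, so $0=\sum_l\alpha_l\,du_l=(a+b)XY$ and $b=-a$. By (6) again, both $\alpha_1-\alpha_4=a(X-Y)$ and $\alpha_2-\alpha_3=-a(X+Y)$ are multiples of $Z$. Hence $a=0$, and the four forms coincide.

*Step 4: Completion.* Every remaining $dp_k$ is independent of $dp_1$ or of $dp_2$. By Step 3, all the forms $\alpha_{p_k}$ are equal. Thus, in every direction, the second derivative of $p$ is parallel to the first. By continuity, their wedge product vanishes throughout the disc. Along the generic line the first derivative of $p_1$ is nonzero, by Lemma 2, so the image of the line is straight near $z$. Lemma 3 gives Concatenation. *Q.E.D.*

### *Proof of Theorem 2*

Write $L_i(t)w=w_i-\sum_{j\ne i}r_{ij}(t)w_j$. Whenever the $r_{ij}$ are increasing bijections of $(0,1)$ onto $(0,\infty)$, definition (4) says that

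$$\operatorname{sign}(\Phi_i(w)-t)=\operatorname{sign}L_i(t)w\qquad(0<t<1). \tag{7}$$

In particular, $\Phi$ is continuous.

*Step 1: Sufficiency.* By (7) and the conventions at 0 and 1, formula (5) satisfies Betweenness for every state. Invariance is clear. It remains to verify that the coordinates of a link sum to one.

Let $w$ be strictly positive and put $v_j=\mu_jw_j$. For a block $J$, define

$$G_J(u)=\sum_{j\in J}v_j\frac{\sigma(a_j+1-u)}{\sigma(a_j-u)}+e^{\kappa}\sum_{j\text{ after }J}v_j+e^{-\kappa}\sum_{j\text{ before }J}v_j.$$

Modulo $\Lambda$, its poles are simple and lie at the points $a_j$, $j\in J$. For $i\in J$,

$$G_J(a_i+t)=-\mu_i\frac{\sigma(1-t)}{\sigma(t)}L_i(t)w. \tag{8}$$

Admissibility implies that $\sigma$ has no zero in $(0,1)$, so the points $a_i+\Phi_i(w)$, $i\in J$, are zeros of $G_J$. They are distinct modulo $\Lambda$. Otherwise some $a_j-a_i$ would be congruent to a number in $(0,1)$, where $r_{ij}$ would have a pole.

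In the rational type, $G_J(u)=\sum_{j\in\Omega}v_j-\sum_{j\in J}v_j/(u-a_j)$. It has $|J|$ zeros, so its constant term is nonzero. Summing the zeros gives

$$\sum_{i\in J}\Phi_i(w)=\sum_{j\in J}v_j\Big/\sum_{j\in\Omega}v_j. \tag{9}$$

In the trigonometric type, $G_J$ is a rational function of degree $|J|$ in $\zeta=e^{2\kappa u}$, and we have found all its zeros. The ratio of its values at $\zeta=0$ and $\zeta=\infty$ is therefore

$$\exp\Big(2\kappa\sum_{i\in J}\Phi_i(w)\Big)=\frac{e^\kappa\sum_{j\text{ in or after }J}v_j+e^{-\kappa}\sum_{j\text{ before }J}v_j}{e^\kappa\sum_{j\text{ after }J}v_j+e^{-\kappa}\sum_{j\text{ in or before }J}v_j}. \tag{10}$$

The product of these ratios over all blocks telescopes to $e^{2\kappa}$.

In the elliptic type, $G_\Omega(u)\sigma(-u)/\sigma(1-u)$ is an elliptic function. Its zeros and poles are equal in number and have congruent sums. Hence $G_\Omega$ has $n$ zeros, whose sum is congruent to $1+\sum_ja_j$.

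In each type, $\sum_i\Phi_i(w)\in1+\Lambda$. The sum is continuous and equals one at a vertex, so it always equals one.

*Step 2: Thresholds.* From now on assume (i). Betweenness gives $p(kI)=p(I)$ for positive integers $k$. We therefore extend $p$ by homogeneity to nonnegative rational count vectors $I\neq0$. We identify the cases $e_i$ with the unit vectors of $\mathbb R^n$.

Fix a state $i$, a number $t\in(0,1)$, and a finite set of cases containing $e_i$ and some other $e_j$. The rational frequency vectors with $p_i>t$ and those with $p_i\le t$ form two nonempty sets, each closed under rational mixtures. Their convex hulls are disjoint, because a feasible rational system of linear inequalities has a rational solution. So there is a nonzero linear form $L$, which we call a *separator*, such that

$$p_i(I)>t\ \Rightarrow\ L(I)\ge0,\qquad p_i(I)\le t\ \Rightarrow\ L(I)\le0. \tag{11}$$

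Define

$$r_{ij}(t)=\sup\{x\in\mathbb Q_+:p_i(xe_i+e_j)\le t\}\in[0,\infty].$$

The function $x\mapsto p_i(xe_i+e_j)$ is strictly increasing. Hence $r_{ij}$ is continuous and nondecreasing, and $r_{ji}(1-t)=1/r_{ij}(t)$. A separator has $L(e_i)\ge0\ge L(e_j)$. If $L(e_i)=1$, then $L(e_j)=-r_{ij}(t)$.

CLAIM: *Each $r_{ij}$ is an increasing bijection of $(0,1)$ onto $(0,\infty)$.*

PROOF: Consider only the cases $e_1,e_2,e_3$. Let $T_i=(m_i,M_i)$, where $m_i$ and $M_i$ are the infimum and supremum of $p_i$ on $\mathbb Q^3_{++}$. Neither is attained, since adding $e_i$ raises $p_i$ and adding another $e_j$ lowers it.

For $t\in T_i$, a separator is nonnegative at one positive vector and nonpositive at another. It can therefore be normalized to $L_i(t)$, and its two thresholds $r_{ij}(t)$ are finite and not both zero. Applying (11) to $q$ and to $q+\varepsilon e_i$ gives

$$L_i(p_i(q))q=0\qquad(q\in\mathbb Q^3_{++}). \tag{12}$$

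(a) *The function $r_{ij}$ is positive on $T_i$.* Suppose that $r_{13}(t_0)=0$ for some $t_0\in T_1$. Fix a rational $x$ with $0<x<r_{12}(t_0)$, and let $\Gamma_x$ be the interval $\{t:r_{12}(t)=x\}$.

For rational $z>0$, the number $t=p_1(x,1,z)$ is at most $t_0$ by (11). Thus $r_{13}(t)=0$, and $t\in\Gamma_x$ by (12). Two values of $z$ give two different levels $t$ with the same separator $q_1-xq_2$. So $p_1$ has no limit, along rational vectors, at any point $(x,1,z)$ with $z>0$ real.

At each of these points, some $p_k$ with $k\in\{2,3\}$ also has no limit. Then $L_k(t)$ vanishes at that point for any rational $t$ between the lower and upper limits. There are uncountably many points, so one form $L_k(t)$ vanishes at two of them, and hence at $e_3$. This forces $k=2$, $r_{23}(t)=0$, and $r_{21}(t)=1/x$.

Put $t'=p_2(x,1,1)$. By (12), $1=xr_{21}(t')+r_{23}(t')$. If $t'\le t$, then $r_{23}(t')=0$. If $t'>t$, then $r_{21}(t')\ge1/x$. In both cases $r_{21}(t')=1/x$, that is, $1-t'\in\Gamma_x$. Therefore

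$$p_3(x,1,1)=(1-t')-p_1(x,1,1)$$

is at most the length of $\Gamma_x$. But $p_3(x,1,1)\ge p_3(\bar x,1,1)>0$ for a fixed integer $\bar x>r_{12}(t_0)$, and the infinitely many intervals $\Gamma_x\subset(0,1)$ are disjoint. This is a contradiction.

(b) *If $t_i\in T_i$ and $\sum_it_i=1$, the matrix with zero diagonal and off-diagonal entries $r_{ij}(t_i)$ has Perron root one.* Let $\rho$ be the root and $q$ a positive eigenvector, so that $L_i(t_i)q=(1-\rho)q_i$. If $\rho<1$, then by (11) a nearby rational vector has $p_i>t_i$ for all $i$. If $\rho>1$, continuity of the $r_{ij}$ gives a nearby rational vector with $p_i\le t_i-\varepsilon$ for all $i$. Both contradict $\sum_ip_i=1$.

(c) *We have $T_i=(0,1)$.* Given $t_2\in T_2$ and $t_3\in T_3$, part (a) shows that $L_2(t_2)$ and $L_3(t_3)$ are negative at $(x,1,1)$ for large $x$. It follows that $M_1=1-m_2-m_3$, and likewise for $M_2$ and $M_3$. Also $r_{ij}(t)\to0$ as $t\downarrow m_i$, because $p_i(xe_i+e_j)>m_i$ for all $x>0$.

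For $t\in T_1$ we have $1-m_3-t\in T_2$. Apply (b) to $(t,\,1-m_3-t-\varepsilon,\,m_3+\varepsilon)$ and let $\varepsilon\downarrow0$. The third row of the matrix tends to zero, so $r_{12}(t)r_{21}(1-m_3-t)=1$. That is, $r_{12}(t)=r_{12}(t+m_3)$.

If $m_3>0$, the monotone function $r_{12}$ is then constant on $T_1$. This contradicts (a) and its limit at $m_1$. Thus all $m_i=0$ and all $M_i=1$. Each $r_{ij}$ tends to zero at 0 and, by reciprocity, to infinity at 1.

Finally, for $t<t'$ apply (b) to $(t,1-t',t'-t)$. The Perron vector satisfies $r_{12}(t)<q_1/q_2<r_{12}(t')$. *Q.E.D.*

Now use all the cases $e_1,\dots,e_n$. A separator with $L(e_i)=0$ would make some $r_{ij}(t)$ infinite. So every separator is a positive multiple of $L_i(t)$, and $p=\Phi$ on $\mathbb Q^n_+\setminus\{0\}$, where $\Phi$ is defined by (4). By continuity, $\sum_i\Phi_i=1$.

Argument (b) now applies to any set of two or more states. Since $\Phi$ preserves supports, existence and uniqueness of the Perron vector show that $\Phi$ is a bijection, and hence a homeomorphism, of $\Delta(\Omega)$.

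*Step 3: The Thresholds of Three States.* On the open triangle spanned by $e_1,e_2,e_3$, the functions $\Phi_1,\Phi_2,\Phi_3$ are flat. The signs of the coefficients of $L_i(t)$ show that their level lines are distinct. By Lemma 2, every $r_{ij}$ is analytic on $(0,1)$.

Apply that lemma at one point. It gives a cubic $X$ in the complex projective plane of linear forms $(\ell_1:\ell_2:\ell_3)$, and a differential $\omega=m\,dx/P_y$. The cubic contains an arc of each curve $\gamma_i(t)=[L_i(t)]$, and $\gamma_i^*\omega=dt$.

We use the classical description of plane cubics without multiple components. Integration of $\omega$ identifies each connected component of the smooth part of $X$ with $\mathbb C/\Lambda$, with the same $\Lambda$ for all components. There are three possibilities:

- If $X$ is smooth, $\Lambda$ is a lattice.
- If $X$ is a nodal cubic, a conic with a secant, or a triangle, then $\Lambda=(\pi\sqrt{-1}/\kappa)\mathbb Z$. Each component has two ends, $e^{2\kappa u}\to0$ and $e^{2\kappa u}\to\infty$. At each node an end of one kind meets an end of the other, because the residues of $\omega$ on the two branches are opposite.
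- If $X$ is a cuspidal cubic, a conic with a tangent, or three concurrent lines, then $\Lambda=\{0\}$. Each component tends to the unique singular point as $u\to\infty$.

Let $\sigma$ be the function associated with $\Lambda$ in Section 2. Degrees of functions refer to the compact curve obtained by adding the ends to $\mathbb C/\Lambda$.

Each $\gamma_i$ extends to an isomorphism of $\mathbb C/\Lambda$ onto the smooth points of $X$ in an irreducible component $X_i$. By analyticity, $r_{ij}=-(\ell_j/\ell_i)\circ\gamma_i$ on all of $(0,1)$. This meromorphic function has a zero at 0 and a pole at 1, so $1\notin\Lambda$. Also, $\gamma_i(0)$ is the $i$th coordinate point, which is thus a smooth point of $X$.

The function $\ell_j/\ell_i$ is the projection from the third coordinate point $\gamma_k(0)$. Its degree on $X_i$ is $\deg X_i$, less one if $X_k=X_i$. Since $\deg X_i$ is the number of arcs that $X_i$ carries, $r_{ij}$ has degree two if $X_i=X_j$ and degree one otherwise. In the former case we say that $i$ and $j$ are *joined*.

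If $i$ and $j$ are not joined, the zero and the pole determine $r_{ij}$ up to a constant:

$$r_{ij}(t)=\mu_{ij}\frac{\sigma(t)}{\sigma(1-t)}. \tag{13}$$

For the arcs on one component we can write $\gamma_i(t)=\gamma(a_i+t)$, with the $a_i$ distinct modulo $\Lambda$. For joined $i$ and $j$ this gives

$$r_{ij}(a_j-a_i+t)=1/r_{ji}(t)=r_{ij}(1-t).$$

So the degree-two function $r_{ij}$ is invariant under the involution $t\mapsto a_j-a_i+1-t$. Counted with multiplicity, its zeros are $0$ and $a_j-a_i+1$, and its poles are $1$ and $a_j-a_i$. Hence

$$r_{ij}(t)=\mu_{ij}\frac{\sigma(t)\,\sigma(a_j-a_i+1-t)}{\sigma(1-t)\,\sigma(a_j-a_i-t)}. \tag{14}$$

In both cases $\mu_{ji}=1/\mu_{ij}$.

CLAIM: *The product $\mu_{12}\mu_{23}\mu_{31}$ equals $e^{\kappa}$ or $e^{-\kappa}$ if $X$ is a triangle, and equals one otherwise.*

PROOF: We evaluate the identity $(-\ell_2/\ell_1)(-\ell_3/\ell_2)/(-\ell_3/\ell_1)=-1$.

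Suppose that $X$ is irreducible, and put $\phi_j(u)=\sigma(a_j+1-u)/\sigma(a_j-u)$. At $\gamma(u)$, formula (14) gives $-\ell_j/\ell_i=-\mu_{ij}\phi_j(u)/\phi_i(u)$. So the product is one.

Otherwise, evaluate the identity at a singular point common to $X_1$ and $X_2$, using the limits of $r_{12}$, $r_{23}$, and $r_{13}$. If $\Lambda=\{0\}$, each $r_{ij}$ tends to $-\mu_{ij}$, and the product is one.

If $\Lambda$ has rank one, (14) tends to $-\mu_{ij}$ at both ends, while (13) tends to $-\mu_{ij}e^{\kappa}$ at one end and to $-\mu_{ij}e^{-\kappa}$ at the other. For a conic with a secant, label the states so that 1 and 2 are joined. All three limits are then taken at the same end, and the exponentials cancel. For a triangle, the limit of $r_{23}$ is taken at the end opposite to that used for $r_{12}$ and $r_{13}$, and one factor $e^{\pm\kappa}$ remains. *Q.E.D.*

*Step 4: The Thresholds of $n$ States.* The group $\Lambda$ is exactly the group of periods of $r_{ij}$. This is clear in degree one. In degree two, the only nontrivial automorphism that preserves $r_{ij}$ is the involution above, which is not a translation.

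Hence triples that share a pair have the same $\Lambda$, and so all triples do. The function $r_{ij}$ also determines whether $i$ and $j$ are joined and, if so, $a_j-a_i$ modulo $\Lambda$. By Step 3, being joined is transitive and these differences are additive. We obtain blocks and numbers $a_i$ for which (13) and (14) hold throughout $\Omega$. In the elliptic type there is one block.

Put $\theta_{ijk}=\mu_{ij}\mu_{jk}\mu_{ki}$ and $\mu_{11}=1$. If all $\theta_{ijk}=1$, then $\mu_{ij}=\mu_j/\mu_i$ with $\mu_j=\mu_{1j}$. This gives (3), after multiplying the $\mu_j$ of the second block by $e^{-\kappa}$ if the type is trigonometric and there are two blocks.

There remains the trigonometric type with three or more blocks. For states that are not joined, $\mu_{ij}=r_{ij}(1/2)>0$. So $e^\kappa$ is a positive real number, and it differs from one because $1\notin\Lambda$. For $i,j$ outside the block of state 1, write $\theta_{1ij}=e^{\kappa\epsilon_{ij}}$. Here $\epsilon_{ij}=-\epsilon_{ji}$ is zero if $i$ and $j$ are joined and is $\pm1$ otherwise.

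Since $\theta_{ijk}=\theta_{1ij}\theta_{1jk}\theta_{1ki}$, the sum $\epsilon_{ij}+\epsilon_{jk}+\epsilon_{ki}$ is zero if two of the states are joined and is $\pm1$ otherwise. Thus $\epsilon_{ij}$ depends only on the blocks, and the relation $\epsilon_{ij}=1$ has no three-cycle. It therefore orders these blocks linearly. Place the block of state 1 first. Setting $\mu_j=\mu_{1j}$ in that block and $\mu_j=e^{-\kappa}\mu_{1j}$ elsewhere gives (3).

So $\Phi$ is a link. Moreover, $r_{ij}'>0$ on $(0,1)$, because a critical point of a function of degree at most two would be a strict local extremum.

*Step 5: Arbitrary Cases.* Fix a case $c$ other than $e_1,\dots,e_n$. Let $T_i$ now be the open interval between the infimum and supremum of $p_i(q+c)$ over $q\in\mathbb Q^n_{++}$. As before, it contains all these values.

For $t\in T_i$, a separator for the cases $e_1,\dots,e_n,c$ cannot vanish on $\mathbb R^n$. Normalize it to equal $L_i(t)$ there, and let $b_i(t)$ be its value at $c$. The function $b_i$ is continuous. Indeed, fix large rational $q_j$ for $j\neq i$. The generalized inverse of the strictly increasing function $q_i\mapsto p_i(q+c)$ is continuous, and on $T_i$ it equals $\max\{0,\sum_{j\neq i}r_{ij}(t)q_j-b_i(t)\}$.

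CLAIM: *There is $v(c)\in\mathbb R^n$ such that $b_i(t)=L_i(t)v(c)$ for all $i$ and all $t\in T_i$.*

PROOF: Let $O=\{t\in\prod_iT_i:\sum_it_i=1\}$. This convex set contains all the beliefs $p(q+c)$, so its $i$th projection is $T_i$. For $t\in O$, let $q(t)$ and $\lambda(t)$ be the right and left Perron vectors of Step 2, each normalized to sum to one. They are smooth in $t$. The matrix with rows $L_i=L_i(t_i)$ has rank $n-1$, with $L_iq=0$ and $\sum_i\lambda_iL_i=0$.

Let $\beta=\sum_i\lambda_ib_i(t_i)$. The system $L_iy+b_i(t_i)=\beta$, $i\in\Omega$, has a solution, which can be made positive by adding a multiple of $q$. If $\beta\neq0$, a nearby rational $y$ has $p_i(y+c)>t_i$ for all $i$, or $p_i(y+c)<t_i$ for all $i$. Hence

$$\sum_i\lambda_i(t)b_i(t_i)=0\qquad(t\in O). \tag{15}$$

This identity makes the $b_i$ smooth. Solve it for $b_1(t_1)$, set $t_n=1-t_1-\dots-t_{n-1}$, and average over $(t_2,\dots,t_{n-1})$ against a smooth density with small support. In the term containing $b_n$, use $t_n$ instead of $t_2$ as a variable of integration. Then $t_1$ occurs only in smooth factors.

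By (15), there is a smooth $y:O\to\mathbb R^n$ with $L_iy=b_i$ for all $i$. Differentiating in a direction $h$ with $\sum_ih_i=0$ gives

$$L_i\,dy(h)=h_i(b_i'-L_i'y),\qquad L_i\,dq(h)=-h_iL_i'q.$$

Multiply by $\lambda_i$ and sum over $i$. It follows that neither $\lambda_i(b_i'-L_i'y)$ nor $\lambda_iL_i'q$ depends on $i$. As $L_i'q<0$, we can add a smooth multiple of $q$ to $y$ so that $b_i'=L_i'y$ for all $i$.

Then $dy=q\,\alpha$ for a one-form $\alpha$. Summing coordinates shows that $\alpha$ is exact, and therefore $dq_i\wedge\alpha=0$ for all $i$. The second equation in the last display shows that $dq$ is injective. So the forms $dq_i$ span a space of dimension $n-1\ge2$, which forces $\alpha=0$. Thus $y$ is a constant vector, which we call $v(c)$. *Q.E.D.*

In fact $T_i=(0,1)$. Suppose that its lower endpoint $m_i$ is positive, and choose $q\in\mathbb Q_{++}^n$ with $L_i(m_i)(q+v(c))<0$. By (11), $p_i(q+c)\le t$ for all $t$ slightly above $m_i$. This contradicts $p_i(q+c)\in T_i$. The upper endpoint is treated in the same way.

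Set $v(e_i)=e_i$ and $v(I)=\sum_cI(c)v(c)$. Take a separator for any finite set of cases containing $e_1,\dots,e_n$. It cannot vanish on $\mathbb R^n$, for it would then vanish at each further case as well. So it is a positive multiple of $I\mapsto L_i(t)v(I)$.

Applying (11) to $c+\varepsilon e_i$, and letting first $t$ and then $\varepsilon$ tend to zero, gives $v_i(c)\ge0$. By (7) and (11), $p(I)=\Phi(v(I))$ whenever $v(I)\ne0$. If $v(c)=0$, then $p(c+e_i)=\delta^i$, and Betweenness gives $p_i(c)=1$ for every $i$, which is impossible. So (5) holds with $s(c)=\sum_iv_i(c)$ and $\hat p(c)=v(c)/s(c)$.

For uniqueness, note that in any representation $s(e_i)\hat p(e_i)$ is a positive multiple of $e_i$. Rescale the coordinates so that it equals $e_i$. Then $p$ determines $\Phi$. As $\Phi$ is injective on the simplex, $p$ determines the direction of $s(c)\hat p(c)+q$ for every $q\in\mathbb Z^n_+$, and hence determines $s(c)\hat p(c)$. *Q.E.D.*

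### *Proof of the Corollary*

(a) By Theorem 2, the rule satisfies Continuity and its range is dense in $\Delta(\Omega)$. Theorem 1 applies.

(b) The formula clearly satisfies the axioms. Conversely, Certainty holds with $e_i=(x_0,i)$ for a fixed $x_0$. By symmetry, all the $r_{ij}$ equal one function $r$, and reciprocity gives $r(1/2)=1$.

In Step 3, the arc $\gamma_1$ then lies on the line $\ell_2=\ell_3$, and similarly for the others. So no two states are joined, and every $\mu_{ij}=1$. A triangle is excluded because $e^{\pm\kappa}\ne1$. Hence $r(t)=t/(1-t)$ and $\Phi$ is the identity.

Finally, $\hat p(x,i)=\delta^i$. For $j\ne i$, the database consisting of $(x,i)$ and $(x_0,j)$ gives state $i$ the probability $s(x,i)/(1+s(x,i))$. By symmetry this does not depend on $i$. *Q.E.D.*

### *Proof of Theorem 3*

Put $d=n-1$. Steps 1 to 4 show that (ii) implies (i). By the theorem of BGSS, it suffices to verify the hypotheses of Lemma 3 for every sufficiently large finite $B$. We take $f_1,\dots,f_d\in F$ to be a basis of $\mathcal A$.

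*Step 1: Reduction to a Local Homeomorphism.* Let $\pi$ be an interior point of the closure of $p(U)$. By Lemma 1, $p_{f_k}-f_k\cdot\pi$ has on $U$ the sign of a linear form $L_k$. The convex set $(L_1,\dots,L_d)(U)$ meets every open orthant of $\mathbb R^d$, so it contains zero in its interior. Hence a regular point exists.

Let a generic line pass through any regular point $z$. Choose a $d$-dimensional affine subspace that contains the line and in which the $d$ level hyperplanes meet only at $z$. On a small ball $V$ around $z$ in this subspace, the level hyperplanes remain independent, so $p$ is injective. By invariance of domain, $p$ is an open map on $V$. Every $p_f$, $f\in F$, is therefore flat on $V$.

Distinct members of $F$ have distinct level hyperplanes at $z$ in $V$. Otherwise, extend the pair to a basis from $F$. The level hyperplanes of this basis would share a line, contrary to injectivity.

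Use homogeneous coordinates $x\in\mathbb R^n$ on $V$. We show that $p=N/S$ near $z$, with $N$ and $S$ linear, which verifies the remaining hypothesis of Lemma 3.

*Step 2: Circuits.* A *circuit* is a minimal linearly dependent subset $K$ of $F$. It has at least three members, and by (a) every act in $F$ belongs to one. Rescale the members of $K$ so that they sum to zero in $\mathcal A$, and put

$$u_f=\frac1{|K|}+M\big(p_f-p_f(z)\big)\qquad(f\in K).$$

These functions sum to one. Since $p$ is open, for large $M$ there are points $x_f\in V$ at which $u=(u_f)_{f\in K}$ equals $\delta^f$.

Take as cases these points and the vertices of a small full-dimensional simplex around $z$ on which $u$ is positive. Assign to each database the value of $u$ at the average of its points. By flatness, this is a rule with state space $K$ that satisfies Invariance, Certainty, and Betweenness for every state.

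By Theorem 2 and continuity, $u=\Phi\circ v$ near $z$, where $\Phi$ is a link and $v:\mathbb R^n\to\mathbb R^K$ is linear. The map $v$ is onto, because $u$ is open and $\Phi$ is a homeomorphism of $\Delta(K)$.

*Step 3: All Blocks Are Singletons.* For $f\in F$, let $X_f$ be the Zariski closure, in the complex dual projective space, of the level hyperplanes of $p_f$ near $z$. Its definition does not involve a circuit.

Let $K$ be a circuit containing $f$, and let $J$ be the block of $f$ in its link. By (8), $X_f$ is the closure of the curve that assigns to each complex argument the value of $G_J$ there, regarded as a linear form in $x$. This irreducible curve is the same for all members of $J$. Its degree is at most $|J|$, because $G_J$ has at most $|J|$ zeros modulo $\Lambda$ for generic complex $x$.

The forms that vanish at $z$ make up a hyperplane that does not contain $X_f$. This hyperplane therefore meets $X_f$ in at most $|J|$ points. Every $g\in F$ with $X_g=X_f$ supplies one such point, and by Step 1 these points are distinct. Hence

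$$J=\{g\in F:X_g=X_f\}.$$

So the block of $f$ is the same in every circuit that contains $f$. If it contained some $g\neq f$, every circuit containing $f$ would contain $g$. Then $f$ would lie outside the span of $F\setminus\{f,g\}$, contrary to (a).

*Step 4: Completion.* Each circuit has at least three blocks, so its link is rational or trigonometric. In the rational case, (9) shows that the functions $p_f$, $f\in K$, are ratios of linear forms with a common denominator. In the trigonometric case, (10) shows that

$$dp_f=\beta_f\,d\log(A_f/A_f')$$

for a constant $\beta_f\ne0$ and nonproportional linear forms $A_f,A_f'$, possibly complex. No nonconstant function is of both kinds.

By (b), any two members of $F$ are connected by a chain of intersecting circuits. So all circuits are of the same kind. If they are rational, their denominators agree up to scale, because a nonconstant ratio of linear forms determines its denominator up to scale. As $F$ spans $\mathcal A$, we get $p=N/S$.

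Suppose that they are trigonometric. Form a graph whose vertices are the forms $A_f,A'_f$, taken up to scale, with an edge joining $A_f$ to $A_f'$ for each $f$. Logarithmic differentials of pairwise nonproportional linear forms are linearly independent, since they have different poles. Also, the linear map $f\mapsto dp_f$ is injective on $\mathcal A$ and on its complexification, since $p$ is open.

It follows from (b) that the graph is connected. Its edges span a space of dimension $n-1$, so it has $n$ vertices $A_1,\dots,A_n$. There are complex acts $g_k$ with $dp_{g_k}=d\log(A_k/A_1)$, and each $f\in F$ equals $\beta_f(g_k-g_l)$ for some $k,l$. Choose $\theta\in\mathbb C$ such that $\operatorname{Re}(\theta/\beta_f)\neq0$ for all $f$. The real acts $\operatorname{Re}(\theta g_k)$ then violate (c). This contradiction completes the proof that (ii) implies (i).

*Step 5: Necessity.* For each way in which (ii) can fail, we give a local diffeomorphism $x\mapsto y$ such that every member of $F$ has a flat expected payoff but some segments are bent. Here $y_1,\dots,y_d$ are the expected payoffs of a basis of $\mathcal A$.

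Such a map suffices. Take the vertices of a small simplex in its domain as cases, and move the image into $\Delta(\Omega)$ by a translation and a dilation. The resulting rule is full-dimensional and satisfies Invariance, Continuity, and Betweenness for $F$. It does not have the form (1).

Suppose first that $F$ does not span $\mathcal A$, or that it violates (b). Choose the basis and $1\le m<d$ so that each member of $F$ is a combination either of the first $m$ basis vectors or of the others. For positive $x$, set

$$y_k=x_k\quad(k\le m),\qquad y_k=x_k/x_1\quad(k>m).$$

Every expected payoff is a ratio of affine functions. Lines on which only $x_1$ varies are bent.

Suppose next that $F$ spans $\mathcal A$ and satisfies (b), but that $F\setminus\{f,g\}$ does not span. By (b), removing a single act does not reduce the span. So $F\setminus\{f,g\}$ spans a hyperplane $H$ that contains neither $f$ nor $g$. Rescale so that $f+g\in H$, and take a basis consisting of $f$, $g$, and $d-2$ vectors in $H$. Set $y_k=x_k$ for $k\ge3$, and let $y_1,y_2$ be the roots of

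$$t^2-x_1t+x_2=0,$$

near a point where they are distinct and positive. The level sets of each root are hyperplanes. Since $y_1+y_2=x_1$, the acts in $H$ have affine expected payoffs. A line on which only $x_1$ varies is mapped into a hyperbola $y_1y_2=x_2$.

Suppose finally that $F$ spans $\mathcal A$ and violates (c). Then the acts $g_k-g_n$, $k<n$, form a basis. For $x$ in the interior of the simplex of $\mathbb R^n$, set $y_k=\log(x_k/x_n)$. Up to a constant, every member of $F$ has an expected payoff proportional to some $\log(x_k/x_l)$, which is flat. A segment on which only $x_1$ and $x_2$ vary is bent. *Q.E.D.*
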